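\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A simple proof of a fractional Young inequality]
{A simple proof of the fractional Young inequality in the range $1\le p_{\s}\le 2\le r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobkov, Madiman and Wang bounded the $L^r$-norm of a convolution of several densities by the $L^{p_{\s}}$-norms of the partial convolutions along a regular hypergraph, for exponents $1\le p_{\s}\le 2\le r$ obeying the scaling relation. The difficulty of their theorem lies in the sharp Hausdorff--Young inequality, which they quote. A self-contained proof of the theorem, including that inequality, is given here. The constant comes from the second derivative test, applied at a maximizer in a finite-dimensional space of polynomials. An example shows that the condition $p_{\s}\le 2$ cannot be dropped.
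\end{abstract}

\maketitle

\section{Introduction}

Write $\|f\|_p$ for the norm in $L^p=L^p(\R^n,dx)$ and $p'$ for the exponent conjugate to $p$, and set
\[
C_p=\bigg(\frac{p^{1/p}}{(p')^{1/p'}}\bigg)^{1/2}\quad(1<p<\infty),
\qquad C_1=C_\infty=1 .
\]
Young's convolution inequality, in the sharp form found by Beckner \cite{Bec} and by Brascamp and Lieb \cite{BL}, reads
\[
\|f\star g\|_r\le (C_pC_q/C_r)^n\,\|f\|_p\|g\|_q,
\qquad \frac1p+\frac1q=1+\frac1r,\quad p,q,r\ge1 .
\]

Motivated by the entropy power inequalities of Madiman and Barron \cite{MB}, Bobkov, Madiman and Wang \cite{BMW} proposed a version in which many functions are convolved and are grouped, on the right side, into overlapping blocks. A collection $\G$ of nonempty subsets of $[M]=\{1,\dots,M\}$ is a \emph{$d$-regular hypergraph} if every index belongs to exactly $d\ge1$ of its members. Their main result on this proposal \cite[Theorem 2.6]{BMW} is the following.

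\begin{thm}\label{thm:main}
Let $\G$ be a $d$-regular hypergraph on $[M]$. Suppose that $r\in[2,\infty]$ and $p_{\s}\in[1,2]$, $\s\in\G$, satisfy
\begin{equation}\label{eq:scaling}
\sum_{\s\in\G}\frac1{p_{\s}}=|\G|-\frac d{r'} .
\end{equation}
Then, for all probability densities $f_1,\dots,f_M$ on $\R^n$,
\begin{equation}\label{eq:main}
\big\|\star_{j\in[M]}f_j\big\|_r\le\frac1{C_r^n}
\prod_{\s\in\G}\Big[C_{p_{\s}}^n\big\|\star_{j\in\s}f_j\big\|_{p_{\s}}\Big]^{1/d}.
\end{equation}
\end{thm}

In \cite{BMW} this is reduced, by H\"older's inequality, to the sharp Hausdorff--Young inequality of Babenko \cite{Bab} and Beckner \cite{Bec}. The reduction takes a few lines, and we keep it. The substance of a complete proof is in the quoted inequality, and that is the part we simplify.

Three approaches to it should be recalled. Beckner showed that it amounts to the contractivity of a certain operator on polynomials in Gauss space. He obtained the contractivity from a two-point inequality, tensorization, and a central limit argument. Lieb \cite{Lie} constructs maximizers of regularized problems by weak compactness, and identifies them by doubling the variables and analyzing equality in Minkowski's inequality. The shortest proofs we know use a monotone flow. They begin with Janson's argument by It\^o calculus \cite{Jan}, whose heat flow form is discussed by Ivanisvili and Volberg \cite{IV}, and they include the commutative case of recent work of Qiu and Xiong \cite{QX1}. There the two sides of the inequality are joined by a family of mixed $L^p(L^{p'})$-norms. One differentiates along the family, integrates by parts in the outer integral, applies a Hessian inequality to the inner norm, and identifies the two endpoints.

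Our observation is that the flow is unnecessary. Beckner's operator preserves the degree of a polynomial, and among polynomials of bounded degree a maximizer exists trivially. One affine substitution and the second derivative test show that the maximizer is constant. No mixed norm has to be built, differentiated, or followed to its endpoints. The argument works directly in $\R^n$, without tensorization or a limit theorem, and does not use interpolation or the non-sharp Hausdorff--Young inequality.

The ingredients have precedents. The operator and its relation to the Fourier transform are Beckner's. Our substitution may be viewed as an infinitesimal step of Janson's flow, and the Hessian computation is the one that drives the flow proofs; compare \cite[Lemma 3.4]{QX1}. Maximizers of regularized problems were used by Babenko and Lieb, and second order conditions at such maximizers appear in the proof of the quantum Young inequality in \cite{QX2}. What we have not seen elsewhere is the restriction to bounded degree, which lets this one local computation carry the whole proof.

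The note is arranged as follows. Section~\ref{sec:poly} solves the extremal problem for polynomials. Section~\ref{sec:young} deduces Theorem~\ref{thm:main}, using only textbook facts about $L^p$-spaces and the Fourier transform. Section~\ref{sec:sharp}, which is not needed for the proof, comments on the range of exponents.

\section{An extremal problem for polynomials}\label{sec:poly}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, and let $\|\cdot\|_{p,\gamma}$ be the norm in $L^p(\gamma)$. For $t>0$ and a polynomial $P$ in $n$ variables with complex coefficients, put
\[
T_tP(x)=\int P\big(itx+\sqrt{1+t^2}\,y\big)\,d\gamma(y).
\]
This linear operator fixes constants. If $P$ has degree $k$, its top homogeneous part gets multiplied by $(it)^k$, so $T_tP$ is a polynomial of the same degree. We need two commutation rules.

\begin{lem}\label{lem:comm}
Fix a coordinate $x_j$, and write $\partial=\partial/\partial x_j$ and $L=\partial^2-x_j\partial$. On polynomials,
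\[
\partial T_t=it\,T_t\partial,\qquad LT_t=T_tL .
\]
\end{lem}

\begin{proof}
The first rule is the chain rule. Integration by parts in $y_j$ gives
$T_t(x_j\partial P)=itx_j\,T_t\partial P+(1+t^2)\,T_t\partial^2P$. Hence
$T_tLP=-t^2\,T_t\partial^2P-itx_j\,T_t\partial P=LT_tP$.
\end{proof}

The next statement is Beckner's \cite{Bec}. Its proof is the point of this note.

\begin{prop}\label{prop:poly}
Let $1<p\le2$, $q=p'$ and $0<t\le\sqrt{p-1}$. Then
$\|T_tP\|_{q,\gamma}\le\|P\|_{p,\gamma}$ for every polynomial $P$.
\end{prop}

\begin{proof}
The coefficients of $T_tP$ are continuous in $t$, so we may assume that
\begin{equation}\label{eq:strict}
t^2<p-1=\frac1{q-1}.
\end{equation}
Fix $k$. The unit sphere of a finite-dimensional space is compact, so the ratio $\|T_tP\|_{q,\gamma}/\|P\|_{p,\gamma}$ attains its maximum $K$ over the nonzero polynomials of degree at most $k$. Let $P$ be a maximizer and $u=T_tP$, normalized by $\|u\|_{q,\gamma}=1$. We show that $\partial u=0$ for each coordinate $x_j$. Then $u$ is constant, hence so is $P$, and $K=1$ as required.

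For $|\eps|<1/2$, let $P_\eps$ be obtained from $P$ by the substitution
\[
x_j\longmapsto\sqrt{1-\eps^2}\,x_j+\eps .
\]
It has degree at most $k$, and its coefficients are smooth in $\eps$. By Taylor's formula and Lemma~\ref{lem:comm}, coefficientwise,
\begin{equation}\label{eq:taylor}
\begin{aligned}
P_\eps&=P+\eps\,\partial P+\frac{\eps^2}2\,LP+O(\eps^3),\\
T_tP_\eps&=u+\eps\,\frac{\partial u}{it}+\frac{\eps^2}2\,Lu+O(\eps^3).
\end{aligned}
\end{equation}
Put $A(\eps)=\int|P_\eps|^p\,d\gamma$ and $B(\eps)=\int|T_tP_\eps|^q\,d\gamma$. The function $B^{p/q}-K^pA$ is nonpositive and vanishes at $0$. We compute its second derivative there.

\smallskip
\emph{The function $A$.} Undoing the substitution gives $A(\eps)=\int|P(x)|^p\rho_\eps(x_j)\,d\gamma(x)$, where
\[
\log\rho_\eps(y)=\frac{y^2}2-\frac{(y-\eps)^2}{2(1-\eps^2)}-\frac12\log(1-\eps^2)
=\eps y-\frac{\eps^2y^2}2+O(\eps^3).
\]
Thus $\rho_\eps(y)=1+\eps y+O(\eps^3)$ for each $y$. The Gaussian $\rho_\eps(y)e^{-y^2/2}$ and its first two $\eps$-derivatives are bounded by a fixed multiple of $e^{-y^2/4}$. Hence $A$ is of class $C^2$, and
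\begin{equation}\label{eq:A}
A''(0)=0 .
\end{equation}

\smallskip
\emph{The function $B$.} Since $q\ge2$, the function $z\mapsto|z|^q$ is of class $C^2$ on $\mathbb C=\R^2$, with derivatives of polynomial growth. So $B$ is $C^2$ and may be differentiated under the integral. Let $D$ and $H$ denote the differential and the Hessian quadratic form of $|z|^q$ at the point $z=u(x)$. Expanding $|1+\zeta|^q$ to second order, we get for $\zeta\in\mathbb C$
\[
D(\zeta u)=q|u|^q\operatorname{Re}\zeta,\qquad
H(\zeta u)=q|u|^q\big[(q-1)(\operatorname{Re}\zeta)^2+(\operatorname{Im}\zeta)^2\big].
\]
By the chain rule, $L(|u|^q)=H(\partial u)+D(Lu)$. Integration by parts gives $\int L(|u|^q)\,d\gamma=0$, and so $\int D(Lu)\,d\gamma=-\int H(\partial u)\,d\gamma$. Therefore \eqref{eq:taylor} yields
\[
B'(0)=\int D\Big(\frac{\partial u}{it}\Big)d\gamma,\qquad
B''(0)=\int\Big[H\Big(\frac{\partial u}{it}\Big)-H(\partial u)\Big]d\gamma .
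\]
Outside the null set $\{u=0\}$, write $\partial u=(a+ib)u$ with $a,b$ real, so that $\partial u/(it)=(b-ia)u/t$. Let $\E$ be expectation under the probability measure $|u|^q\,d\gamma$. Then $\E(a^2+b^2)=\int|u|^{q-2}|\partial u|^2\,d\gamma$ is finite, and
\begin{equation}\label{eq:B}
B'(0)=\frac qt\,\E b,\qquad
B''(0)=\frac q{t^2}\Big[\big(1-(q-1)t^2\big)\E a^2+(q-1-t^2)\,\E b^2\Big].
\end{equation}

\smallskip
\emph{The second derivative test.} By maximality and \eqref{eq:A}, we have $(B^{p/q})''(0)\le0$. As $B(0)=1$ and $q\ge p$, this gives
\[
B''(0)\le\Big(1-\frac pq\Big)B'(0)^2=\frac q{t^2}(q-p)(\E b)^2\le\frac q{t^2}(q-p)\,\E b^2 .
\]
Comparing with \eqref{eq:B}, we find
\[
\big(1-(q-1)t^2\big)\E a^2+(p-1-t^2)\,\E b^2\le0 .
\]
Both coefficients are positive by \eqref{eq:strict}. Hence $a=b=0$ almost everywhere, and $\partial u=0$.
\end{proof}

\section{The fractional Young inequality}\label{sec:young}

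For integrable $f$, let $\hat f(\xi)=\int e^{2\pi i\langle\xi,y\rangle}f(y)\,dy$. Beckner's change of variables turns Proposition~\ref{prop:poly} into a bound for $\hat f$.

\begin{lem}[Sharp Hausdorff--Young inequality]\label{lem:HY}
If $1\le p\le2$ and $f\in L^1\cap L^p$, then $\|\hat f\|_{p'}\le C_p^n\|f\|_p$.
\end{lem}

\begin{proof}
The case $p=1$ is trivial, so let $p>1$, $q=p'$ and $t=\sqrt{p-1}=\sqrt{p/q}$. Suppose first that $f(y)=P(y)e^{-|y|^2/(2p)}$ with $P$ a polynomial. Complete the square,
\[
\frac{i\langle x,y\rangle}{\sqrt{pq}}-\frac{|y|^2}{2p}
=-\frac{|x|^2}{2q}-\frac1{2p}\sum_{j=1}^n(y_j-itx_j)^2 ,
\]
and shift each line of integration by Cauchy's theorem. Since $1+t^2=p$, the result is
\[
\hat f\Big(\frac{x}{2\pi\sqrt{pq}}\Big)=(2\pi p)^{n/2}e^{-|x|^2/(2q)}\,T_tP(x).
\]
Taking $L^q$-norms and using Proposition~\ref{prop:poly}, we obtain
\begin{align*}
\|\hat f\|_q&=(2\pi p)^{n/2}(2\pi pq)^{-n/(2q)}\|T_tP\|_{q,\gamma}
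=C_p^n(2\pi)^{n/(2p)}\|T_tP\|_{q,\gamma}\\
&\le C_p^n(2\pi)^{n/(2p)}\|P\|_{p,\gamma}=C_p^n\|f\|_p .
\end{align*}

Functions of this form are dense in $L^1\cap L^p$. Indeed, a continuous linear functional on that space is given by some $w\in L^\infty+L^q$. If it annihilates all of them, then the Fourier transform of $w(y)e^{-|y|^2/(2p)}$ is an entire function whose Taylor coefficients at $0$ vanish, so $w=0$. Thus any $f\in L^1\cap L^p$ is a limit of such functions in both norms. Their Fourier transforms converge uniformly to $\hat f$, and Fatou's lemma finishes the proof.
\end{proof}

What remains is the reduction of \cite{BMW}, which we write in dual form.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $F=\star_{j\in[M]}f_j$ and $g_{\s}=\star_{j\in\s}f_j$. These are probability densities, and we may assume that $g_{\s}\in L^{p_{\s}}$ for every $\s$, since otherwise the right side of \eqref{eq:main} is infinite. Regularity of $\G$ and condition \eqref{eq:scaling} give, respectively,
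\[
|\hat F|=\prod_{\s\in\G}|\hat g_{\s}|^{1/d},\qquad
\frac1r+\sum_{\s\in\G}\frac1{d\,p_{\s}'}=1 .
\]
Let $h$ be a Schwartz function. Fourier inversion for $h$ and Fubini's theorem show that $\int F\bar h=\int\hat F\,\overline{\hat h}$. The exponents $r'$ and $p_{\s}$ all lie in $[1,2]$, so H\"older's inequality and Lemma~\ref{lem:HY} give
\[
\Big|\int F\bar h\,\Big|
\le\|\hat h\|_r\prod_{\s\in\G}\|\hat g_{\s}\|_{p_{\s}'}^{1/d}
\le C_{r'}^n\|h\|_{r'}\prod_{\s\in\G}\Big[C_{p_{\s}}^n\|g_{\s}\|_{p_{\s}}\Big]^{1/d}.
\]
The supremum of the left side over such $h$ with $\|h\|_{r'}\le1$ is $\|F\|_r$. Since $C_{r'}=1/C_r$, this is \eqref{eq:main}.
\end{proof}

\begin{remark}
The same lines apply to any hypergraph if the exponents $1/d$ are replaced by weights $\beta_{\s}>0$ with $\sum_{\s\ni j}\beta_{\s}=1$ for each $j$. One still assumes $1\le p_{\s}\le2\le r$, and \eqref{eq:scaling} becomes $\sum_{\s}\beta_{\s}/p_{\s}'=1/r'$.
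\end{remark}

\section{Remarks on the range of exponents in Theorem~\ref{thm:main}}\label{sec:sharp}

Already for $r=2$, the theorem contains instances of Lemma~\ref{lem:HY}, which explains why we did not take that lemma for granted. Let $\G$ consist of all $k$-element subsets of $[M]$, let every $f_j$ equal $f$, and let every $p_{\s}$ equal $p$, where $p'=2M/k$. By Plancherel's theorem, \eqref{eq:main} then says exactly that $\|\hat g\|_{p'}\le C_p^n\|g\|_p$ for the $k$-fold convolution power $g$ of $f$.

Conjecture 1.1 of \cite{BMW} asks for \eqref{eq:main} for all exponents in $(1,\infty)$ satisfying \eqref{eq:scaling}, and for a reversed inequality when the exponents lie in $(0,1)$. The reversed inequality fails in dimensions $n\ge12$, by a counterexample of Fradelizi, Madiman, Marsiglietti and Zvavitch \cite{FMMZ} to the Brunn--Minkowski inequality that it implies. The direct inequality also needs a restriction.

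\begin{prop}
Let $n\ge1$, $M=3$ and $\G=\{\{1,2\},\{1,3\},\{2,3\}\}$. Let every $p_{\s}$ equal $p\in(2,3)$ and let $r=2p/(3-p)$, so that \eqref{eq:scaling} holds and $r>4$. Then \eqref{eq:main} fails for some densities, even if its right side is multiplied by an arbitrary constant.
\end{prop}

\begin{proof}
Both sides of \eqref{eq:main} are homogeneous of degree one in each $f_j$, so we need not normalize. Let $\varphi$ be the indicator of $[0,1]^n$, let $\psi=\varphi\star\varphi$, and let $v_k=(10^k,0,\dots,0)$. Take
\[
f_1=\sum_{k=1}^N\varphi(\cdot-v_k),\qquad
f_2=\sum_{k=1}^N\varphi(\cdot+v_k),\qquad f_3=\varphi .
\]
The numbers $10^k-10^l$ with $k\ne l$ are distinct nonzero multiples of $10$, and $\psi$ is supported in $[0,2]^n$. Thus $f_1\star f_2$ is the sum of $N\psi$ and $N^2-N$ translates of $\psi$, all with disjoint supports, and
\[
\|f_1\star f_2\|_p^p=(N^p+N^2-N)\|\psi\|_p^p\le2N^p\|\psi\|_p^p .
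\]
Likewise $\|f_1\star f_3\|_p=\|f_2\star f_3\|_p=N^{1/p}\|\psi\|_p$. The right side of \eqref{eq:main} is therefore $O(N^{1/2+1/p})$, which is $o(N)$ as $N\to\infty$ because $p>2$. The left side is at least $N\|\psi\star\varphi\|_r$.
\end{proof}

\end{document}
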